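# Anchored Stochastic Polyak Stepsizes: Exact Convergence without Smoothness, Strong Convexity or Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Orvieto, Lacoste-Julien and Loizou [1] showed that a decreasing stochastic Polyak stepsize (DecSPS) solves non-interpolated convex problems at rate $\mathcal O(1/\sqrt K)$, given only lower bounds on the losses. Their theorem has two restrictions: (i) the iterates must be assumed bounded, unless every loss is strongly convex, and (ii) the losses must be globally smooth. We remove both. Our method, AnchorSPS, takes a capped Polyak step and moves toward the initial point whenever it lowers the cap. For any choice of its two hyperparameters, it converges at the anytime rate $\mathcal O(1/\sqrt K)$ on every finite sum of lower bounded convex losses that has a minimizer. The rate holds in probability in general, and in expectation if the losses grow like $\exp(o(\|x\|^2))$. Its leading constant depends on the problem only through the initial distance and the subgradients at the solution. These results follow from a bound in terms of the growth of the losses around the solution, which also gives $\mathcal O(1/K)$ under smooth interpolation. We prove that this bound has the optimal order in $K$ for every growth profile.

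## 1 Introduction

We study the finite-sum problem
$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}
$$
where the losses $f_i:\mathbb R^d\to\mathbb R$ are convex and bounded below, and $f$ has a minimizer $x^*$ with value $f^*$. These are our only standing assumptions.

At iteration $k$, a method draws a batch $S_k\subseteq[n]$ of size $B$, uniformly and independently of the past. With $f_S=\frac1B\sum_{i\in S}f_i$, it observes $f_{S_k}(x^k)$ and a subgradient $g_k\in\partial f_{S_k}(x^k)$, selected by any deterministic rule. It also knows lower bounds $\ell_S^*\le\inf f_S$, such as zero for non-negative losses. The output is $\bar x^K=\frac1K\sum_{k<K}x^k$.

The stochastic Polyak stepsize (SPS) [2] uses these observations in place of problem constants. Without interpolation, however, it reaches only a neighborhood of the solution. The variants that converge exactly need either global regularity of the losses or their values at $x^*$. We show that convexity and lower bounds suffice.

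### 1.1 Background and Technical Preliminaries

Let $D=\|x^0-x^*\|$, and let $\mathcal B(r)$ be the closed ball of radius $r$ around $x^*$. Following [1], set
$$
s_S=f_S(x^*)-\ell_S^*,\qquad \hat\sigma_B^2=\mathbb E\,s_S,\qquad \hat\sigma^2_{B,\max}=\max_S s_S .
$$
We measure the subgradients at the solution by
$$
G_S=\max_{g\in\partial f_S(x^*)}\|g\|,\qquad \sigma_*^2=\mathbb E\,G_S^2,\qquad G_*=\max_S G_S .
$$
All these quantities are finite. If the losses are $L_{\max}$-smooth, then $G_S^2\le2L_{\max}s_S$, so $\sigma_*^2\le 2L_{\max}\hat\sigma_B^2$. The problem is *interpolated* if $x^*$ minimizes every $f_S$.

### 1.2 Main Contributions

The guarantee for DecSPS leaves two issues open.

**Issue (1):** Without strong convexity, it involves the largest distance of the iterates from $x^*$, which it does not bound.

**Issue (2):** It needs a global smoothness constant. Its non-smooth counterpart needs bounded subgradients instead. Neither gives an unconditional guarantee for exponential losses or $\ell_p$ regression with $p>2$.

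We address them as follows (see also Table 1).

- In §3 we replace the smoothness constant by a modulus $W_K$ that is finite for every problem (1).
- In §4 we show that Issue (2) concerns the algorithms themselves: both decreasing stepsizes of [1] fail on simple convex problems.
- In §5.1 we bound the error of AnchorSPS by $W_K$ plus an explicit $\mathcal O(1/K)$ remainder. For smooth losses this settles Issue (1), with no factor $\log K$.
- In §5.2 we prove our main result: the rate $\mathcal O(1/\sqrt K)$ on every problem (1). To our knowledge, earlier stochastic Polyak guarantees of this generality require the values $f_S(x^*)$.
- In §5.3 we give a lower bound of matching order for every growth profile.

| Method | Extra assumptions | Input | Rate |
|---|---|---|---|
| DecSPS [1] | smooth; bounded iterates or strongly convex losses | $\ell_S^*$ | $1/\sqrt K$ |
| DecSPS-NS [1] | bounded iterates and subgradients | $\ell_S^*$ | $1/\sqrt K$ |
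| AdaSPS [3] | smooth; projection or strongly convex losses | $\ell_S^*$ | $\hat\sigma_B/\sqrt K+1/K$ |
| SPS* [4] | none | $f_S(x^*)$ | $1/\sqrt K$ |
| AnchorSPS, Cor. 1 | smooth | $\ell_S^*$ | $\sigma_*/\sqrt K+1/K$ |
| AnchorSPS, Thm. 3(b) | growth $\exp(o(\lVert x\rVert^2))$ | $\ell_S^*$ | $(\sigma_*+o(1))/\sqrt K$ |
| AnchorSPS, Thm. 3(a) | **none** | $\ell_S^*$ | the same, in probability |

*Table 1: Rates for $f(\bar x^K)-f^*$ without interpolation, in expectation except in the last row.*

## 2 Background on Decreasing Polyak Stepsizes

With $c_k=\sqrt{k+1}$, $c_{-1}=1$ and $\gamma_{-1}=\gamma_b>0$, DecSPS runs $x^{k+1}=x^k-\gamma_kg_k$ with
$$
\gamma_k=\frac1{c_k}\min\Big\{\frac{f_{S_k}(x^k)-\ell^*_{S_k}}{\|g_k\|^2},\ c_{k-1}\gamma_{k-1}\Big\}.
$$
The result we improve is the following.

**Theorem 1** ([1, Thms. 3 and 4]). *Let the losses be convex and $L_{\max}$-smooth, and let $\tilde L=\max\{L_{\max},1/(2\gamma_b)\}$. If the iterates of DecSPS stay in $\mathcal B(D_{\max})$, then*
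$$
\mathbb E[f(\bar x^K)-f^*]\le\frac{2\tilde LD_{\max}^2+2\hat\sigma_B^2}{\sqrt K}.
$$
*If every loss is $\mu$-strongly convex, this holds with $D_{\max}^2=\max\{D^2,\,4\gamma_b\tilde L\hat\sigma^2_{B,\max}/\mu\}$.*

**Related work on Polyak stepsizes.** Jiang and Stich [3] made this rate adapt to interpolation. Outside interpolation they need projections or strong convexity. Momentum variants are studied in [7, 8], and the related NGN stepsize has the anytime rate $\mathcal O(\log K/\sqrt K)$ on smooth convex problems [9].

Two results are closest to ours. Gower et al. [4] prove the rate $GD/\sqrt K$ on all convex finite sums, where $G$ bounds the root mean square subgradient on $\mathcal B(D)$. Their stepsize SPS* is idealized, since it uses $f_S(x^*)$. Asi and Duchi [5] prove that capped Polyak steps have bounded iterates if the second moment of the subgradients grows polynomially. For degree $p$, their cap must decay faster than $k^{-(p+2)/(p+4)}$.

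**Other adaptive methods.** On unbounded smooth problems, AdaGrad-Norm has high-probability rates with logarithmic factors under an affine noise bound [10]. Ji and Lan [11] obtain accelerated rates with adaptive batch sizes. Kovalev [6] allows subgradients bounded by an affine function of the optimality gap, given a ball that contains $x^*$. On that class his tuned method has a better lower-order term than ours.

## 3 Removing $L_{\max}$ from the analysis

The growth of a batch loss around the solution is described by
$$
\omega_S(r)=\max_{y\in\mathcal B(r)}f_S(y)-f_S(x^*),\qquad M(r)=\max_S\,[\omega_S(r)+s_S].
$$
Each $\omega_S$ is finite, convex and non-decreasing, with $\omega_S(0)=0$. The following lemma takes the place of smoothness.

**Lemma 1.** *For every $x$, every $g\in\partial f_S(x)$ and every $\varepsilon\ge0$,*
$$
\langle g,x-x^*\rangle\ge f_S(x)-f_S(x^*)+\varepsilon\|g\|-\omega_S(\varepsilon).
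$$
*If $x\in\mathcal B(r)$ with $r>0$, then $\|g\|\le M(2r)/r$.*

The first inequality is the geometric fact behind the deterministic analysis of normalized subgradient methods [12, §3.2], [13]. In the stochastic setting it leads to the modulus
$$
W_K(R)=\sup\Big\{\mathbb E\,\omega_S(\varepsilon)\ :\ 0\le\varepsilon\le R,\ \ \mathbb E\,\varepsilon^2\le R^2/K\Big\}.
$$
The supremum is over joint distributions of a uniform batch $S$ and a random radius $\varepsilon$. Thus $W_K(R)$ is the largest excess loss obtainable by perturbing $x^*$ separately for each batch, by at most $R$ and by at most $R/\sqrt K$ in root mean square.

**Lemma 2.** *Let $R>0$.*

*(a) For every problem (1), $W_K(R)\le(\sigma_*+o(1))R/\sqrt K$ as $K\to\infty$.*

*(b) If $\omega_S(r)\le G_Sr+Hr^{1+\nu}$ on $[0,R]$ for all $S$, with $\nu\in[0,1]$, then*
$$W_K(R)\le\sigma_*R/\sqrt K+H(R/\sqrt K)^{1+\nu}.$$

*(c) If $\omega_S\le\omega$ for all $S$, with $\omega$ non-decreasing, then*
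$$
W_K(R)\le2\Phi_K(R),\qquad\text{where}\quad \Phi_K(R)=\frac{R^2}{K}\sup_{R/\sqrt K\le r\le R}\frac{\omega(r)}{r^2}.
$$

## 4 Stalling and divergence in the DecSPS dynamics

**Counterexample for DecSPS.** It is noted in [1] that a kink can make the stepsize arbitrarily small. This can prevent convergence. Take $B=1$, $\ell_S^*=0$, $f_1(x)=\max\{x,0\}$ and $f_2(x)=\max\{x+1,0\}$. Then $f-f^*\ge1/2$ on $x>0$.

Consider the event that, for every $j\ge J$, the loss $f_1$ is drawn at some time in $(j,j+\sqrt{j+1})$. Its complement has probability at most $\sum_{j\ge J}2^{1-\sqrt{j+1}}$, which tends to zero as $J\to\infty$.

Let $J\ge2$ and $x^0>2J\gamma_b$. On this event, $f_1$ is drawn at a time $j\in[J,2J]$, up to which all iterates are positive. The Polyak ratio then equals $x^j$, so every step from time $j$ on has length at most $x^j/\sqrt{j+1}$. The iterates therefore stay positive up to the next draw of $f_1$, and by induction forever.

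**Counterexample for DecSPS-NS.** The non-smooth variant in [1] prevents stalling by enforcing $\gamma_k\ge\gamma_\ell/\sqrt{k+1}$. Take $n=1$, $f(x)=x^4$ and $4\gamma_\ell|x^0|^2\ge3$. By induction,
$$|x^{k+1}|\ge\big(4\gamma_\ell|x^k|^2/\sqrt{k+1}-1\big)|x^k|\ge2|x^k|,$$
so the method diverges.

These examples suggest allowing a very short step without forcing all later steps to be equally short.

## 5 AnchorSPS: Convergence on every convex problem

Fix a stepsize bound $\gamma_b>0$ and a length $\rho>0$. Set $\beta_0=1/\gamma_b$ and iterate
$$
\boxed{
\begin{aligned}
\gamma_k&=\min\Big\{\frac{f_{S_k}(x^k)-\ell_{S_k}^*}{\|g_k\|^2},\ \frac1{\beta_k}\Big\},\\
\beta_{k+1}&=\beta_k+\min\Big\{\beta_k,\ \frac{\gamma_k\|g_k\|^2}{\rho^2}\Big\},\\
x^{k+1}&=x^0+\frac{\beta_k}{\beta_{k+1}}\big(x^k-\gamma_kg_k-x^0\big).
\end{aligned}}
\tag{AnchorSPS}
$$
If $g_k=0$, we set $\gamma_k=1/\beta_k$. The oracle cost per iteration is that of DecSPS. The cap $1/\beta_k$ falls according to the predicted decrease $\gamma_k\|g_k\|^2$, but at most by half in one step.

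**Remark 1** (Origin of the ingredients). The first line is the capped Polyak step of [1, 2, 5]. The last is dual averaging [14] in the stabilized form of [15]; anchoring is used against unbounded gradients in [19]. The recursion for $\beta_k$ is of AdaGrad type and is related to [3, 16, 17]. Limiting the influence of one gradient is in the spirit of [18]. Truncated models appear in unconstrained online learning with Lipschitz losses in [20]. Our contribution is this combination and its analysis without regularity assumptions.

The bounds use the constants
$$
Q^2=D^2+\rho^2,\qquad \hat D=\frac{3Q^2}{\rho},\qquad A^2=3Q^2+2\gamma_b\hat\sigma^2_{B,\max}+8\gamma_b^2G_*^2 .
$$

### 5.1 Convergence on a ball

**Theorem 2.** *Run AnchorSPS on any problem (1). For $R\ge5Q$, let*
$$
\Lambda_R=\sup_{Q\le r\le2R}\frac{M(r)}{r^2},\qquad
C_R=\frac{D^2}{2\gamma_b}+9\Lambda_R\Big(\hat D^2+A^2\log_2(2+64\gamma_b\Lambda_R)\Big).
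$$
*Then, for all $K\ge1$,*
$$
\mathbb E\Big[\big(f(\bar x^K)-f^*\big)\,\mathbf 1\{\bar x^K\in\mathcal B(R)\}\Big]\le W_K(\hat D)+\frac{C_R}K .
$$
*If $\Lambda_\infty<\infty$, one may take $R=\infty$ and omit the indicator.*

The method does not know $R$, and its iterates may leave $\mathcal B(R)$. The radius affects only the remainder. No factor depending on $n$ or $d$ appears.

All losses of at most quadratic growth have $\Lambda_\infty<\infty$. In particular, smooth losses satisfy $M(r)\le2\hat\sigma_{B,\max}^2+L_{\max}r^2$, and Lemma 2(b) gives the following.

**Corollary 1.** *If the losses are convex and $L_{\max}$-smooth, then $\Lambda_\infty\le L_{\max}+2\hat\sigma_{B,\max}^2/Q^2$ and*
$$
\mathbb E[f(\bar x^K)-f^*]\le\frac{\sigma_*\hat D}{\sqrt K}+\frac{L_{\max}\hat D^2/2+C_\infty}{K}.
$$

**Remark 2** (Comparison with Theorem 1). The leading term contains none of $D_{\max}$, $\mu$, $L_{\max}$ and $\ell_S^*$. Under interpolation $\sigma_*=0$, so the rate is $\mathcal O(1/K)$ even with inexact lower bounds. For $\rho=D$, the leading numerator is $6D\sigma_*\le3\sqrt2(L_{\max}D^2+\hat\sigma_B^2)$. Any other $\rho$ multiplies it by $\frac12(D/\rho+\rho/D)$. AdaSPS pays a similar price for its scale parameter [3].

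### 5.2 Removing the ball

The iterates are bounded in expectation, however fast the losses grow. Let
$$
v=f^*-\mathbb E\min_{y\in\mathcal B(\rho)}f_S(y),\qquad\bar\beta=\frac2{\gamma_b}+\frac{M(8A)}{A\rho}.
$$
By convexity, $v=0$ exactly when the problem is interpolated.

**Proposition 1.** *On every problem (1), AnchorSPS satisfies $\sup_k\mathbb E\|x^k-x^*\|\le R_0$. Here $R_0=A$ if $v=0$, and otherwise*
$$R_0=A\sqrt{2\log_2(2+12A^4\bar\beta^2/v^2)}.$$

We can now state the main result.

**Theorem 3.** *Run AnchorSPS with any $\gamma_b,\rho>0$ on any problem (1).*

*(a) Let $p\in(0,1)$ and $R=\max\{5Q,2R_0/p\}$. For each $K\ge1$, with probability at least $1-p$,*
$$
f(\bar x^K)-f^*\le\frac2p\Big(W_K(\hat D)+\frac{C_R}{K}\Big).
$$

*(b) If $\log(1+M(r))=o(r^2)$ as $r\to\infty$, there is a constant $C$ such that, for all $K\ge1$,*
$$
\mathbb E[f(\bar x^K)-f^*]\le W_K(\hat D)+\frac CK.
$$

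*In both cases $W_K(\hat D)\le(\sigma_*+o(1))\hat D/\sqrt K$.*

Part (b) covers all losses of polynomial or exponential growth, differentiable or not. Unlike $C_R$, its constant $C$ may depend on the number of batches.

**Remark 3** (Adaptivity). Suppose the problem is interpolated and the gradients are locally $\nu$-Hölder, with $\nu\in(0,1]$. By Lemma 2(b), the same method then has rate $\mathcal O(K^{-(1+\nu)/2})$, without knowing $\nu$.

### 5.3 Optimality of the rate

Let $D>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be convex with $\omega(0)=0<\omega(D)$. Let $\mathcal P(\omega,D)$ consist of the problems (1), of any size and dimension, with
$$B=1,\qquad \|x^0-x^*\|=D,\qquad f_i(x^*)=\ell_i^*=0,\qquad \omega_{\{i\}}\le\omega\quad\text{for all }i.$$

**Theorem 4.** *(a) For every $K$ and every method that uses $K$ sampled losses, even one that sees them in full, some problem in $\mathcal P(\omega,D)$ has expected error at least $\Phi_K(D)/8$.*

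*(b) On all of $\mathcal P(\omega,D)$, AnchorSPS has expected error at most $c\,\Phi_K(D)$, where $c$ depends only on $\omega,D,\rho,\gamma_b$.*

The order in $K$ given by Theorem 2 and Lemma 2(c) therefore cannot be improved uniformly in $n$, even under interpolation. Since $\Phi_K(D)\ge\omega(D)/K$, a term of order $1/K$ that involves losses away from $x^*$ is also unavoidable.

## 6 Conclusions and Future Work

Lower bounds on the losses suffice for a stochastic Polyak method to solve every convex finite sum (1) at rate $\mathcal O(1/\sqrt K)$, with a leading constant determined by the initial distance and the subgradients at the solution. We have not optimized the remainder, the dependence on $p$, or the price of a poorly chosen $\rho$. We prove no faster rate under strong convexity and report no experiments. These questions, and guarantees for the last iterate, are left for future work.

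---

# Supplementary Material

Appendix A proves the lemmas of §3. Appendix B derives the basic inequalities for AnchorSPS. Appendices C, D and E prove the results of §5.1, §5.2 and §5.3, respectively.

## A Technical Preliminaries

### A.1 Proof of Lemma 1

Let $e=g/\|g\|$, or $e=0$ if $g=0$. The subgradient inequality at $x^*+\varepsilon e$ gives the first claim:
$$
f_S(x^*)+\omega_S(\varepsilon)\ge f_S(x^*+\varepsilon e)\ge f_S(x)-\langle g,x-x^*\rangle+\varepsilon\|g\|.
$$
For the second, $r\|g\|\le f_S(x+re)-f_S(x)\le f_S(x+re)-\ell_S^*\le M(2r)$. ∎

### A.2 Proof of Lemma 2

(a) Fix $r\in(0,R]$. By convexity and monotonicity, $\omega_S(\varepsilon)\le\varepsilon\,\omega_S(r)/r+\varepsilon^2M(R)/r^2$ on $[0,R]$. Cauchy–Schwarz gives
$$
W_K(R)\le\frac{R}{\sqrt K}\cdot\frac{(\mathbb E\,\omega_S(r)^2)^{1/2}}{r}+\frac{R^2M(R)}{Kr^2}.
$$
Let $y_r$ maximize $f_S$ on $\mathcal B(r)$, and take $h_r\in\partial f_S(y_r)$. Then $\omega_S(r)\le r\|h_r\|$. The $h_r$ are bounded, and their cluster points as $r\to0$ lie in $\partial f_S(x^*)$. Hence $\limsup_{r\to0}\omega_S(r)/r\le G_S$. Multiply the display by $\sqrt K$, let $K\to\infty$, and then let $r\to0$.

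(b) Use $\mathbb E[G_S\varepsilon]\le\sigma_*(\mathbb E\varepsilon^2)^{1/2}$ and $\mathbb E\varepsilon^{1+\nu}\le(\mathbb E\varepsilon^2)^{(1+\nu)/2}$.

(c) Treating $\varepsilon\le R/\sqrt K$ and $\varepsilon>R/\sqrt K$ separately gives $\omega(\varepsilon)\le\Phi_K(R)(1+K\varepsilon^2/R^2)$ on $[0,R]$. Take expectations. ∎

## B Basic inequalities for AnchorSPS

Since $0\in\partial f(x^*)$, the sum rule provides $g_S^*\in\partial f_S(x^*)$ with $\mathbb E g_S^*=0$. Write
$$
\begin{aligned}
&r_k=\|x^k-x^*\|,&&\delta_k=\beta_{k+1}-\beta_k,&&t_k=\delta_k/\beta_k,\qquad w_k=\beta_k\gamma_k,\\
&u_k=f_{S_k}(x^k)-\ell^*_{S_k},&&\Delta_k=f_{S_k}(x^k)-f_{S_k}(x^*),&&s_k=s_{S_k}=u_k-\Delta_k,\\
&b_k=\langle g_k,x^k-x^*\rangle-\Delta_k,&&\xi_k=\langle g^*_{S_k},x^k-x^*\rangle .
\end{aligned}
$$
Let $\mathbb E_k$ denote expectation given $S_0,\dots,S_{k-1}$, which determine $x^k$ and $\beta_k$. Each variable above takes finitely many values, so it is integrable. We use the following facts throughout.

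- We have $t_k,w_k\in[0,1]$ and $\gamma_k\|g_k\|^2=\min\{u_k,\|g_k\|^2/\beta_k\}$. This minimum equals $u_k$ if $w_k<1$.
- By convexity, $b_k\ge0$ and $\xi_k\le\Delta_k\le u_k$.
- We have $|\xi_k|\le G_*r_k$ and $\mathbb E_k\xi_k=0$.
- For $t\in[0,1]$, we have $t\le\log_2(1+t)$.

**Lemma 3** (Growth of $\beta_k$). *For every finite index set $I$,*
$$\sum_{k\in I}\delta_k\le\frac1\rho\Big(3\sum_{k\in I}w_k\|g_k\|^2\Big)^{1/2}.$$

*Proof.* Let $H_k=\sum_{j\in I,\,j<k}\delta_j$, so that $H_k\le\beta_k$. For $k\in I$,
$$(H_k+\delta_k)^2-H_k^2\le3\beta_k\delta_k\le3w_k\|g_k\|^2/\rho^2.$$
Sum over $I$. ∎

**Lemma 4** (One step). *For every $k$,*
$$
\beta_{k+1}r_{k+1}^2\le\beta_kr_k^2+\delta_k\Big(3Q^2-\frac{r_k^2}4\Big)+
\begin{cases}-2\Delta_k-2w_kb_k&\text{if }t_k<1,\\ 2s_k&\text{if }t_k=1.\end{cases}
$$

*Proof.* Drop the index $k$. Let $z=x^k-\gamma g$, so that $x^{k+1}=(z+tx^0)/(1+t)$.

*Case $t<1$.* Here $\gamma\|g\|^2=\rho^2\delta$, so $\|z-x^k\|\le\rho\sqrt t$. Expanding the square gives
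$$
\beta_{k+1}r_{k+1}^2=\beta\|z-x^*\|^2+\delta D^2-\frac{\delta}{1+t}\|z-x^0\|^2 .
$$
From $r\le\|z-x^0\|+\rho+D$ we get $\|z-x^0\|^2\ge r^2/2-2Q^2$. Since $1+t\le2$,
$$
\beta_{k+1}r_{k+1}^2\le\beta\|z-x^*\|^2+\delta\,(D^2+Q^2-r^2/4).\tag{2}
$$
Next, $(1-w)\Delta\le(1-w)u=(1-w)\rho^2\delta$. Therefore
$$
\beta\|z-x^*\|^2=\beta r^2-2w(\Delta+b)+w\rho^2\delta\le\beta r^2-2\Delta-2wb+2\rho^2\delta .
$$
Substitute this in (2) and use $D^2+Q^2+2\rho^2\le3Q^2$.

*Case $t=1$.* At every step, whatever the value of $t$,
$$
\|z-x^*\|^2\le r^2-2\gamma(u-s)+\gamma u\le r^2+2s/\beta.\tag{3}
$$
Now $\delta=\beta$ and $x^{k+1}=(z+x^0)/2$, so
$$
\beta_{k+1}r_{k+1}^2\le\frac\beta2\big(\|z-x^*\|+D\big)^2\le\frac34\beta\|z-x^*\|^2+\frac32\beta D^2\le\frac34\beta r^2+\frac32s+\frac32\beta D^2 .
$$
This implies the claim. ∎

The negative term $-\delta_kr_k^2/4$ is what the anchor contributes. Far from $x^*$ it pays for lowering the cap, however large the subgradient is.

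**Lemma 5** (Weighted stability). *For every $j$,*
$$
\beta_{j+1}r_{j+1}^2+\tfrac18\delta_jr_j^2\le\beta_jr_j^2-2\xi_j+A^2\delta_j.\tag{4}
$$
*Consequently, for every non-increasing $\psi:(0,\infty)\to[0,\infty)$ and every $k$,*
$$
\mathbb E\big[\psi(\beta_k)\beta_kr_k^2\big]+\frac18\mathbb E\sum_{j<k}\psi(\beta_j)\delta_jr_j^2\le\psi(\beta_0)\beta_0D^2+A^2\,\mathbb E\sum_{j<k}\psi(\beta_j)\delta_j.\tag{5}
$$

*Proof.* If $t_j<1$, then (4) follows from Lemma 4, $\Delta_j\ge\xi_j$ and $b_j\ge0$. If $t_j=1$, then $\delta_j=\beta_j\ge1/\gamma_b$, and we use
$$
2s_j+2\xi_j\le2s_j+\frac{\beta_jr_j^2}8+\frac{8G_*^2}{\beta_j}\le\delta_j\Big(\frac{r_j^2}8+2\gamma_b\hat\sigma_{B,\max}^2+8\gamma_b^2G_*^2\Big).
$$
For (5), multiply (4) by $\psi(\beta_j)$, use $\psi(\beta_j)\ge\psi(\beta_{j+1})$, and sum. The noise terms vanish in expectation because $\beta_j$ is determined before $S_j$ is drawn. ∎

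## C Proof of Theorem 2

Write $\Lambda=\Lambda_R$. All sums are over $k<K$.

**Step 1: a minorant of quadratic growth.** Define
$$
\tilde f_S(x)=\sup\{f_S(y)+\langle h,x-y\rangle:\ y\in\mathcal B(R),\ h\in\partial f_S(y)\},\qquad\tilde f=\mathbb E\tilde f_S .
$$
The function $\tilde f_S$ is convex, lies below $f_S$, and equals $f_S$ on $\mathcal B(R)$. Choosing $y=x^*$ and $h=g_S^*$ shows that $\tilde f\ge f^*$ everywhere. We claim that
$$
\tilde f_S(x)-\ell_S^*\le\Lambda\,(Q^2+\|x-x^*\|^2).\tag{6}
$$
On $\mathcal B(2R)$ this follows from the definition of $\Lambda$ and the monotonicity of $M$. Suppose instead that $R<\infty$ and $\|x-x^*\|=2Rq$ with $q>1$. By Lemma 1, $\tilde f_S$ is $M(2R)/R$-Lipschitz. The left side of (6) is then at most
$$(2q-1)M(2R)\le q^2M(2R)\le\Lambda\|x-x^*\|^2,$$
which proves the claim.

Let $\tilde\Delta_k=\tilde f_{S_k}(x^k)-f_{S_k}(x^*)$. Since $\tilde f\ge f^*$ and $\tilde f=f$ on $\mathcal B(R)$, Jensen's inequality gives
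$$
\mathbb E\big[(f(\bar x^K)-f^*)\mathbf 1\{\bar x^K\in\mathcal B(R)\}\big]\le\mathbb E[\tilde f(\bar x^K)-f^*]\le\frac1K\,\mathbb E\sum_k\tilde\Delta_k.\tag{7}
$$

**Step 2: telescoping.** We have $\tilde\Delta_k\le\Delta_k$, and (6) gives $s_k\le-\tilde\Delta_k+\Lambda(Q^2+r_k^2)$. Summing Lemma 4 yields
$$
2\sum_k\tilde\Delta_k\le\frac{D^2}{\gamma_b}+T_1+T_2+T_3,\tag{8}
$$
where
$$
\begin{aligned}
T_1&=\sum_{k:\,t_k<1}\big[\delta_k(3Q^2-r_k^2/4)-2w_kb_k\big],\\
T_2&=\frac18\sum_{k:\,t_k=1}\beta_k(25Q^2-r_k^2),\\
T_3&=\sum_{k:\,t_k=1}(2\Lambda-\beta_k/8)(Q^2+r_k^2).
\end{aligned}
$$
Terms with $r_k>5Q$ are non-positive in $T_1$ and $T_2$. For the other terms, Lemma 1 gives
$$\|g_k\|\le G:=\frac{M(10Q)}{5Q}\le20\Lambda Q.$$

**Step 3: the term $T_1$.** Let $I=\{k<K:t_k<1,\ r_k\le5Q\}$ and $V=\sum_{k\in I}w_k\|g_k\|^2$. By Lemma 3 and $\hat D=3Q^2/\rho$,
$$
T_1\le2\hat D\sqrt V-2\sum_{k\in I}w_kb_k .
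$$
Suppose $V>0$, and let $N=\max\{\sqrt V,G\}$. Set $\varepsilon_k=\hat D\|g_k\|/N$ for $k\in I$, and $\varepsilon_k=0$ otherwise. Then
$$\varepsilon_k\le\hat D,\qquad \sum_kw_k\varepsilon_k^2\le\hat D^2.$$
Lemma 1 holds pathwise for every radius, so
$$\sum_{k\in I}w_kb_k\ge\hat DV/N-\sum_kw_k\omega_{S_k}(\varepsilon_k).$$
Since $\sqrt V-V/N\le G/4$, we obtain
$$
T_1\le2\sum_kw_k\,\omega_{S_k}(\varepsilon_k)+\hat DG/2 .
$$
If $V=0$, the same bound holds with all $\varepsilon_k=0$.

Draw $\tau$ uniformly from $\{0,\dots,K-1\}$, independently of the run. Given the run and $\tau$, set $\varepsilon=\varepsilon_\tau$ with probability $w_\tau$, and $\varepsilon=0$ otherwise. Then $S_\tau$ is a uniform batch, $\varepsilon\le\hat D$ and $\mathbb E\varepsilon^2\le\hat D^2/K$. The pair $(S_\tau,\varepsilon)$ is thus admissible in the definition of $W_K(\hat D)$, and
$$
\mathbb ET_1\le2K\,W_K(\hat D)+\hat DG/2 .
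$$

**Step 4: the term $T_2$.** If $t_k=1$, then $\rho^2\beta_k\le\gamma_k\|g_k\|^2\le\|g_k\|^2/\beta_k$. If also $r_k\le5Q$, this gives $\beta_k\le G/\rho$. Each such step doubles $\beta_k$, so these values of $\beta_k$ sum to at most $2G/\rho$. Hence $T_2\le\frac{25}{12}\hat DG$.

**Step 5: the term $T_3$.** Only steps with $\beta_k\le16\Lambda$ can contribute positively. With $J=\log_2(2+64\gamma_b\Lambda)$,
$$
\sum_{k:\,\beta_k\le16\Lambda}t_k\le\sum_{k:\,\beta_k\le16\Lambda}\log_2\frac{\beta_{k+1}}{\beta_k}\le J-1 .
$$
Applying (5) with $\psi(\beta)=\mathbf 1\{\beta\le16\Lambda\}/\beta$ gives $\mathbb E\sum_{k:\,\beta_k\le16\Lambda}t_kr_k^2\le8A^2J$. Thus
$$\mathbb ET_3\le2\Lambda(Q^2+8A^2)J\le18\Lambda A^2J.$$

Finally, $Q\le\hat D/3$ implies $(\frac12+\frac{25}{12})\hat DG\le18\Lambda\hat D^2$. Inserting the three bounds into (8) and (7) proves the theorem. ∎

## D Convergence without the ball

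### D.1 Proof of Proposition 1

If $v=0$, we may choose every $g_S^*=0$. Summing (4) then gives $r_k\le A$ on every run.

Assume now that $v>0$ and $k\ge1$. We first bound $\kappa=\mathbb E[\beta_k]\,\mathbb E[1/\beta_k]$, and then bound $\mathbb Er_k$ in terms of $\kappa$.

**Step 1: bounding $\mathbb E\beta_k$.** Inequality (5) with $\psi=1$ gives
$$
\mathbb E\sum_{j<k}\delta_jr_j^2\le8A^2\,\mathbb E\beta_k.\tag{9}
$$
So the increments $\delta_j$ with $r_j>4A$ have expected sum at most $\frac12\mathbb E\beta_k$. By Lemmas 1 and 3, the other increments sum to at most $\sqrt{3k}\,M(8A)/(4A\rho)$. Since $\beta_k=\beta_0+\sum_{j<k}\delta_j$, it follows that $\mathbb E\beta_k\le\bar\beta\sqrt k$.

**Step 2: bounding $\mathbb E[1/\beta_k]$.** Let $y_S$ minimize $f_S$ on $\mathcal B(\rho)$, and let $v_S=f_S(x^*)-f_S(y_S)$. Then $0\le v_S\le\rho G_*$ and $\mathbb Ev_S=v$. Define
$$Z_j=\max\{\xi_j+v_{S_j},0\},\qquad q_j=\frac{Z_j}{r_j+\rho}.$$
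By Jensen's inequality, $\mathbb E_jZ_j^2\ge v^2$. Moreover $\xi_j+v_{S_j}\le G_*(r_j+\rho)$, and
$$\xi_j+v_{S_j}\le f_{S_j}(x^j)-f_{S_j}(y_{S_j})\le\min\{u_j,\ \|g_j\|(r_j+\rho)\}.$$
Hence $q_j\le\min\{G_*,\,u_j/\rho,\,\|g_j\|\}$.

We have $A\ge\sqrt3\max\{\rho,\gamma_bG_*\}$ and $\beta_j\ge1/\gamma_b$. So each of $\beta_j$, $u_j/\rho^2$ and $\|g_j\|/\rho$ is at least $\sqrt3q_j/A$, and
$$
\beta_j\delta_j=\min\Big\{\beta_j^2,\ \frac{\beta_ju_j}{\rho^2},\ \frac{\|g_j\|^2}{\rho^2}\Big\}\ge\frac{3q_j^2}{A^2}.
$$
For $j<k$, this gives
$$\mathbb E[\delta_j(r_j+\rho)^2]\ge\frac{3}{A^2}\,\mathbb E\Big[\frac{Z_j^2}{\beta_j}\Big]\ge\frac{3v^2}{A^2}\,\mathbb E[1/\beta_k].$$
By (9), the left sides sum over $j<k$ to at most $(16A^2+2\rho^2)\mathbb E\beta_k\le18A^2\mathbb E\beta_k$. Therefore $\mathbb E[1/\beta_k]\le6A^4\mathbb E\beta_k/(kv^2)$. Together with Step 1, this gives $\kappa\le6A^4\bar\beta^2/v^2$.

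**Step 3: bounding $\mathbb Er_k$.** Let $\theta=1/\mathbb E[1/\beta_k]$ and $\psi(\beta)=1/(\beta+\theta)$. Then
$$\sum_{j<k}\psi(\beta_j)\delta_j\le\sum_{j<k}\log_2\frac{\beta_{j+1}+\theta}{\beta_j+\theta}\le\log_2(1+\beta_k/\theta).$$
By (5) and Jensen's inequality, $\mathbb E[\beta_kr_k^2/(\beta_k+\theta)]\le A^2\log_2(2+2\kappa)$. Cauchy–Schwarz now gives
$$
(\mathbb Er_k)^2\le\mathbb E\Big[1+\frac\theta{\beta_k}\Big]\,\mathbb E\Big[\frac{\beta_kr_k^2}{\beta_k+\theta}\Big]\le2A^2\log_2(2+2\kappa)\le R_0^2.\qquad∎
$$

### D.2 Proof of Theorem 3(a)

Proposition 1 gives $\mathbb E\|\bar x^K-x^*\|\le R_0$, so $\mathbb P(\bar x^K\notin\mathcal B(R))\le p/2$. By Markov's inequality, the non-negative variable in Theorem 2 exceeds $\frac2p(W_K(\hat D)+C_R/K)$ with probability at most $p/2$. A union bound proves (a). The last sentence of the theorem is Lemma 2(a). ∎

### D.3 Proof of Theorem 3(b)

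**Step 1: bounded noise.** Let $\Sigma=\sum_Ss_S$, summed over all batches, and let $Y_k=\min\{\Delta_k,\Sigma\}$. Then $|Y_k|\le\Sigma$.

We also have $\mathbb E_kY_k\ge0$. Indeed, if no batch is truncated at $x^k$, the mean is $f(x^k)-f^*$. Otherwise, one batch contributes $\Sigma$ and every other batch $S$ contributes at least $-s_S$.

Set $A_1^2=3Q^2+4\gamma_b\Sigma$ and
$$U_k=\min\{-2Y_k/\beta_k,\ 2\rho\sqrt{t_k}\,r_k\}.$$
Then $\mathbb E_kU_k\le0$ and $|U_k|\le2\gamma_b\Sigma\le A_1^2/2$. We claim that
$$
r_{k+1}^2\le r_k^2+U_k+t_k(A_1^2-r_k^2/4),\qquad U_k^2\le4t_kA_1^2(r_k^2+A_1^2).\tag{10}
$$

If $t_k=1$, both claims follow from Lemma 4 divided by $\beta_k$, from $s_k\le\Sigma$, and from the bound on $|U_k|$.

Let $t_k<1$. Lemma 4 gives the first claim with $-2Y_k/\beta_k$ in place of $U_k$. Inequality (2), with $\|z-x^*\|\le r_k+\rho\sqrt{t_k}$, gives it with $2\rho\sqrt{t_k}r_k$ in place of $U_k$. So it holds for their minimum.

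The second claim is clear if $U_k\ge0$. If $U_k<0$, then $|U_k|\le2\Delta_k/\beta_k$, and there are two cases.

- If $w_k=1$, then $\Delta_k/\beta_k\le\|g_k\|r_k/\beta_k=\rho\sqrt{t_k}\,r_k$.
- If $w_k<1$, then $\Delta_k/\beta_k\le u_k/\beta_k=\rho^2t_k$.

In both cases the second claim follows from $\rho\le A_1$.

**Step 2: an exponential potential.** Let $\lambda=1/(32A_1^2)$ and $P_k=e^{\lambda r_k^2}/\beta_k$. Then $|\lambda U_k|\le1/64$, and (10) gives
$$
\lambda(r_{k+1}^2-r_k^2)\le\lambda U_k-\lambda^2U_k^2+\tfrac9{256}t_k .
$$
For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$. For $t\in[0,1]$ we have $e^{9t/256}/(1+t)\le1-t/4$, since the left side is convex and the inequality holds at both endpoints. Hence
$$
P_{k+1}\le P_k(1+\lambda U_k)(1-t_k/4)\le P_k(1+\lambda U_k-t_k/8).
$$
Taking expectations and summing gives
$$
\mathbb E\sum_{k\ge0}t_kP_k\le8\gamma_be^{\lambda D^2}\le9\gamma_b.\tag{11}
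$$

**Step 3: conclusion.** By the growth assumption, $c_M=\sup_{r\ge0}M(r)^2e^{-\lambda r^2}$ is finite. Repeat Step 2 of Appendix C with $\tilde f_S=f_S$, using $s_k\le-\Delta_k+M(r_k)$ in place of (6). This gives (8) for $\sum_k\Delta_k$, with the same $T_1$ and $T_2$, and with $T_3$ replaced by
$$
\sum_{k:\,t_k=1}\Big[2M(r_k)-\frac{\beta_k}8(Q^2+r_k^2)\Big]\le\sum_{k:\,t_k=1}\frac{8M(r_k)^2}{\beta_kQ^2}\le\frac{8c_M}{Q^2}\sum_kt_kP_k .
$$
Steps 3 and 4 of Appendix C apply unchanged with $G=M(10Q)/(5Q)$. By (11) and Jensen's inequality, the claim holds with
$$
C=\frac{D^2}{2\gamma_b}+\frac{31}{24}\hat DG+\frac{36\,c_M\gamma_b}{Q^2}.\qquad∎
$$

## E Proof of Theorem 4

(a) We use the standard argument that a method cannot learn from samples it has not seen. Let $r\in[D/\sqrt K,D]$ attain the supremum in $\Phi_K(D)$. Set $m=\lfloor D^2/r^2\rfloor\in[1,K]$ and $a=D/\sqrt m\ge r$. Since $m\ge D^2/(2r^2)$ and $\omega$ is non-decreasing,
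$$m\,\omega(a)/K\ge\Phi_K(D)/2.$$

Take $d=m$, $n=2K$, $x^0=0$, and independent uniform signs $\eta_1,\dots,\eta_m$. Define
$$
f_i(x)=\omega(|x_i-a\eta_i|)\quad(i\le m),\qquad f_i=0\quad(i>m).
$$
This problem belongs to $\mathcal P(\omega,D)$, with $x^*=a\eta$.

Each index $i\le m$ is missed by all $K$ draws with probability $(1-\frac1{2K})^K\ge\frac12$. On that event, the output $\hat x$ is independent of $\eta_i$. By convexity and monotonicity,
$$\tfrac12\big[\omega(|\hat x_i-a|)+\omega(|\hat x_i+a|)\big]\ge\omega(a).$$
The expected error, averaged over the signs, is therefore at least $m\,\omega(a)/(4K)\ge\Phi_K(D)/8$. Some choice of signs attains at least this average.

(b) On this class $s_k=0$. By (3), and because $x^{k+1}$ is a convex combination of $z$ and $x^0$, all iterates lie in $\mathcal B(D)$. Also $M\le\omega$ and $G_*\le\omega(D)/D$. Theorem 2 with $R=5Q$ and Lemma 2(c) give
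$$
\mathbb E[f(\bar x^K)-f^*]\le2\Phi_K(\hat D)+C'/K,
$$
where $C'$ depends only on $\omega,D,\rho,\gamma_b$. Splitting the supremum in $\Phi_K(\hat D)$ at $r=D$ gives
$$\Phi_K(\hat D)\le(\hat D/D)^2\big(\Phi_K(D)+\omega(\hat D)/K\big).$$
Finally, $1/K\le\Phi_K(D)/\omega(D)$, which proves the claim. ∎
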